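\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\pf}{\par\smallskip\noindent Proof\ \ }
\newcommand{\done}{\hfill$\Box$\par\medskip}
\begin{document}

\begin{center}
{\bf\Large When Minimum Phase Implies Robust Stabilizability\\[3pt]
for Multivariable Interval Plants}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract:} Let $D^{-1}(s)B(s)$ be a family of square, proper, minimum phase plants, where $B$ and $D$ are interval polynomial matrices whose determinants do not drop in degree. We determine when these assumptions force the existence of one linear time-invariant controller that stabilizes the whole family. If uncertainty is allowed in $p$ rows of $B$ and $q$ rows of $D$, they do so if and only if $\min(p,q)\le1$ or $\max(p,q)\le3$. Thus they always suffice for up to three channels, while an explicit family of four coupled integrators has no such controller. The same condition governs strictly proper integral control of stable interval plants with nonsingular steady-state gain.
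\end{quote}

\section{Introduction}

An uncertain plant poses two problems. One is to decide whether a given controller stabilizes all of its members. The other is to decide whether such a controller exists at all.

For interval uncertainty, the first problem is treated by Kharitonov's theorem \cite{khar} and the Box Theorem \cite{chap}. Kokame and Mori \cite{koka} and Kamal and Dahleh \cite{kama} considered the matrix case. Wang, Wang and Yu \cite{wwy} obtained an $n$-dimensional testing set for the $n\times n$ model $B(s)A(s)+D(s)C(s)$, in which $B,D$ are interval polynomial matrices and $A,C$ are fixed. Their argument treats a row of $B$ together with the same row of $D$, and uses the independence of different rows.

For the second problem, the classical positive result concerns minimum phase plants. A compact family of scalar minimum phase plants of fixed degrees, with high-frequency gains of one sign, has a common stabilizing controller, however large the uncertainty is \cite{kwak,bw}. Multivariable versions were developed in Refs.\ \cite{horo,wb,gk}. They are sufficient conditions, and they place further restrictions on the high-frequency behavior of the plants. Segments of multivariable plants have recently been treated by analytic interpolation \cite{cui}. We know of no result that says whether such further restrictions are needed for interval plants.

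This paper asks whether the minimum phase property guarantees that some controller $AC^{-1}$ passes the test of Ref.\ \cite{wwy}. For square plants without degree dropping, we give the exact answer in terms of the numbers of uncertain rows of $B$ and $D$. The positive part needs no bound on the widths of the intervals and no common interactor. The negative part excludes linear time-invariant controllers of every finite order.

\section{Preliminaries}

All polynomials and rational functions have real coefficients. We write $\Cp=\{s\in\mathbb C:\operatorname{Re}s\ge0\}$ and $w=s+1$. A polynomial is stable if it has no zero in $\Cp$. The degree of a rational function is the degree of its numerator minus that of its denominator, and $\deg0=-\infty$. A square rational matrix is called a \emph{unit} if it and its inverse have no poles in $\Cp$. A unit need not be proper.

\head{Definition 2.1} An \emph{interval polynomial matrix} ${\cal B}$ is a family of $n\times n$ polynomial matrices of bounded degree whose coefficients range independently over compact intervals, possibly single points. It is \emph{without degree dropping} if the polynomials $\det B(s)$, $B\in{\cal B}$, are nonzero and have the same degree. A row is \emph{uncertain} if it is not the same in all members.

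Let $k_i$ be the largest degree that occurs in row $i$ of the family. Let $B_h$ be the constant matrix whose $i$-th row is the coefficient of $s^{k_i}$ in row $i$ of $B$. The family is \emph{row reduced} if every $B_h$ is nonsingular. In that case $\nu({\cal B})$ denotes the number of uncertain rows of $B_h$. Otherwise it denotes the number of uncertain rows of $B(s)$.

\head{Definition 2.2} An \emph{interval plant} is a family of proper matrices
\[
P(s)=D^{-1}(s)B(s),\qquad B\in{\cal B},\ D\in{\cal D},
\]
where ${\cal B},{\cal D}$ are $n\times n$ interval polynomial matrices without degree dropping. It is \emph{minimum phase} if every $\det B$ is stable. A proper controller $K=AC^{-1}$, with $A,C$ polynomial matrices, \emph{robustly stabilizes} it if, for all members, $I+P(\infty)K(\infty)$ is nonsingular and
\[
\det\big(B(s)A(s)+D(s)C(s)\big)\ne0\qquad(s\in\Cp).
\]

One may equally use rational $A,C$ without poles in $\Cp$, since both can be multiplied by a stable common denominator.

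\head{Definition 2.3} A \emph{row family} ${\cal H}$ is the set of all real $n\times n$ matrices whose $i$-th row lies in a given nonempty compact convex set $R_i$, $i=1,\dots,n$. It is \emph{regular} if all its members are nonsingular. A real matrix $(m_{ij})$ is \emph{dominant} if $m_{ii}>\sum_{j\ne i}|m_{ij}|$ for every $i$. Dominant matrices are nonsingular.

\head{Lemma 1} (Column reduction \cite[Section 6.3]{kail}) For every nonsingular polynomial matrix $Q$ there are a unimodular polynomial matrix $W$ and integers $c_j$ such that $QW\diag(w^{-c_j})$ is proper and has a nonsingular value at infinity.

\section{Main Results}

For scalar plants, the absence of degree dropping fixes the sign of the high-frequency gain. The classical result therefore takes the following form.

\head{Proposition 1} \cite{kwak,bw}\ \ For $n=1$, every minimum phase interval plant has a robustly stabilizing controller.

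\medskip
We shall show that Proposition 1 extends to $p$ uncertain numerator rows and $q$ uncertain denominator rows exactly when
\begin{equation}\label{cond}
\min(p,q)\le1\qquad\mbox{or}\qquad\max(p,q)\le3 .
\end{equation}

Four lemmas prepare the proof. The first normalizes all members of an interval matrix at infinity by a single transformation. Its use of degree potentials is in the spirit of Murota's work on mixed polynomial matrices \cite{muro}.

\head{Lemma 2} Let ${\cal B}$ be an interval polynomial matrix without degree dropping. There are a unit $U$ and a matrix $X=\diag(w^{k_i})$, $k_i\in\mathbb Z$, such that $\tilde B=X^{-1}BU$ is proper for every $B\in{\cal B}$. The matrices $\tilde B(\infty)$ form a regular row family with at most $\nu({\cal B})$ uncertain rows, and $\tilde B(s)\to\tilde B(\infty)$ uniformly in $B$ as $|s|\to\infty$.

\pf If ${\cal B}$ is row reduced, take $U=I$ and the $k_i$ of Definition 2.1.

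Otherwise fix $B_0\in{\cal B}$ and put $N_B=BB_0^{-1}$. The principal minor of $N_B$ on an index set $J$ equals $\det B'/\det B_0$, where $B'$ takes its rows in $J$ from $B$ and its other rows from $B_0$. Since $B'\in{\cal B}$, every principal minor of $N_B$ has degree zero.

Let $a_{ij}=\max_B\deg(N_B)_{ij}$. Form the directed graph with an arc $i\to j$ of weight $a_{ij}$ whenever $a_{ij}>-\infty$. Let $\mu$ be the largest mean weight of a simple cycle. Loops have weight zero, so $\mu\ge0$. For the weights $a_{ij}-\mu$ no cycle is positive. With these weights, let $k_i$ be the largest weight of a walk starting at $i$, the empty walk included. Then
\begin{equation}\label{pot}
a_{ij}-\mu\le k_i-k_j ,
\end{equation}
with equality on every arc of a cycle of mean $\mu$.

Suppose that $\mu>0$. A simple cycle of mean $\mu$ uses each row at most once, so a single member $B$ attains $a_{ij}$ on all its arcs. By (\ref{pot}), the limits
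\[
L_{ij}=\lim_{s\to+\infty}s^{k_j-k_i-\mu}(N_B)_{ij}(s)
\]
exist, and they are nonzero on this cycle. Every principal minor of $L$ vanishes, because a minor of order $m$ is the limit of $s^{-m\mu}$ times a function of degree zero. Now take a shortest cycle of nonzero entries of $L$. It has no chords, so the principal minor on its vertices is, up to sign, the product of its entries. This is a contradiction.

Hence $\mu=0$, the $k_i$ are integers, and $X^{-1}N_BX$ is proper for all $B$. Its determinant has degree zero, so its value at infinity is nonsingular.

Choose an integer $c$ such that $Q=w^cX^{-1}B_0$ is polynomial. Apply Lemma 1 to $Q$ and put $U=w^cW\diag(w^{-c_j})$. Then $U$ is a unit, and
\[
X^{-1}BU=(X^{-1}N_BX)\,\big(QW\diag(w^{-c_j})\big)
\]
is proper and nonsingular at infinity. Row $i$ of $\tilde B(\infty)$ is a linear function of row $i$ of $B$, which gives the assertion about the row family. The convergence is uniform because each $\tilde B$ is a convex combination of the finitely many matrices obtained from the vertices of ${\cal B}$.\done

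The number three enters through the next lemma. When the sets $R_i$ are segments, it concerns the hidden diagonal dominance of $P$-matrices studied by Morris and Namiki \cite{mn}, and we claim no novelty for that case. The use of sign vectors to describe regularity follows Rohn \cite{rohn}.

\head{Lemma 3} If a regular row family ${\cal H}$ has at most three uncertain rows, there is a real matrix $Z$ such that $HZ$ is dominant for every $H\in{\cal H}$.

\pf First let $n=3$. Let $\sigma^1,\dots,\sigma^4$ be the column vectors in $\{\pm1\}^3$ whose entries have product $1$. Up to a scalar, their only linear relation is $\sum_k\sigma^k=0$. Let $O_k$ be the closed orthant of row vectors $u$ with $\sigma^k_iu_i\ge0$ for all $i$. Since the $R_i$ are convex,
\[
W_k:=\operatorname{conv}\bigcup_{i=1}^3\sigma^k_iR_i
=\{uH:\ u\in O_k,\ \|u\|_1=1,\ H\in{\cal H}\}.
\]
Regularity gives $0\notin W_k$. We claim that the compact convex set of $3\times3$ matrices
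\[
{\cal W}=\operatorname{conv}\{\sigma^kv:\ v\in W_k,\ k=1,\dots,4\}
\]
does not contain zero.

Otherwise $\sum_k\sigma^k\lambda_kv_k=0$ with $v_k\in W_k$, $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. The four vectors $\lambda_kv_k$ must then equal one vector $v$. Some $\lambda_k$ is positive, so $v\ne0$, and hence all $\lambda_k$ are positive. The connected set
\[
S=\{vH^{-1}:H\in{\cal H}\}
\]
therefore meets every $O_k$. It meets no $-O_k$, for then both $v$ and $-v$ would be positive multiples of points of $W_k$, and convexity would give $0\in W_k$. But the complement of $\bigcup_k(-O_k)$ is $\{u:u_1u_2u_3>0\}$, whose four components are the interiors of the $O_k$. So $S$ lies in this complement and meets all four components. This contradiction proves the claim.

By separation, there is a matrix $Z$ with $\operatorname{tr}(Z\sigma^kv)=vZ\sigma^k>0$ for all $k$ and all $v\in W_k$. Thus $\sigma_i(HZ\sigma)_i>0$ for all $i$, all $H$ and all eight sign vectors $\sigma=\pm\sigma^k$. This says that $HZ$ is dominant.

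For $n<3$, apply this result to $\diag(H,I_{3-n})$ and keep the leading $n\times n$ block of $Z$. For $n>3$, multiply the family on the right by the inverse of one member. After a simultaneous permutation of rows and columns, the members have the form
\[
\begin{pmatrix}H_{11}&H_{12}\\0&I\end{pmatrix},
\]
where $H_{11}$ ranges over a regular $3\times3$ row family. Choose $Z'$ for that family, and take $Z=\diag(Z',\epsilon I)$ with $\epsilon>0$ small.\done

\head{Lemma 4} Let ${\cal G},{\cal H}$ be regular row families with at most $p$ and $q$ uncertain rows, respectively. If (\ref{cond}) holds, there are nonsingular real matrices $Z_1,Z_2$ such that
\begin{equation}\label{mix}
(I-T)GZ_1+THZ_2
\end{equation}
is nonsingular for all $G\in{\cal G}$, $H\in{\cal H}$ and $T=\diag(t_i)$ with $0\le t_i\le1$.

\pf If $p,q\le3$, use Lemma 3 to make all $GZ_1$ and all $HZ_2$ dominant. Dominance is a convex condition on each row, so (\ref{mix}) is dominant.

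In the remaining case we may assume, by symmetry, that no row of ${\cal H}$ other than row $j$ is uncertain. After right multiplications we may also assume that both families contain $I$. Then row $i\ne j$ of $H$ is the unit row $e_i$, and $h_{jj}=\det H$ is positive and bounded away from zero.

Take $Z_1=I$. Let $Z_2$ be diagonal, with $1$ in position $j$ and $\epsilon>0$ elsewhere. For every $i$, row $i$ of $HZ_2$ is a positive multiple of $e_i+O(\epsilon)$. The $i$-th row set of ${\cal G}$ is convex and contains $e_i$. So, after its rows are divided by positive numbers, (\ref{mix}) lies within $O(\epsilon)$ of ${\cal G}$, uniformly in $G,H,T$. Since ${\cal G}$ is compact and regular, a small $\epsilon$ works.\done

The controller will carry the closed loop from $T=0$ to $T=I$ as $|s|$ increases. It must keep $T$ nearly real, although different rows may have different relative degrees. We use Bode's idea of a small fractional slope at crossover \cite{bode}, with a separate crossover band for each relative degree. For $0<\epsilon<1/2$ put
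\[
E_\epsilon=\{|z|<\epsilon\}\cup\{|z|>1/\epsilon\}\cup\{z\ne0:|\arg z|<\epsilon\}.
\]
Comparing $z/(1+z)$ with $0$, $1$ and $|z|/(1+|z|)$ in the three cases gives
\begin{equation}\label{near}
1+z\ne0,\qquad \operatorname{dist}\Big(\frac z{1+z},[0,1]\Big)\le2\epsilon\qquad(z\in E_\epsilon).
\end{equation}

\head{Lemma 5} Let $M\ge0$ and $N\ge1$ be integers, let $\rho>0$, and let $0<\epsilon<1/2$. There is a scalar unit $g$ of degree $M+N$ such that, for $m=0,\dots,M$, the function $g_m=g/w^m$ satisfies
\[
g_m(\Cp)\subset E_\epsilon,\qquad |g_m(s)|<\epsilon\quad(s\in\Cp,\ |s|\le\rho).
\]

\pf Put $\theta=\epsilon/4$ and $x_0=0$. Define successively
\[
y_m=\frac{1+x_1+\dots+x_m}{\theta},\qquad x_{m+1}=y_m+1\qquad(m=0,\dots,M).
\]
Then $x_m+1\le y_m=x_{m+1}-1$. For large $\tau$ define, with principal powers,
\[
h(s)=\tau^{-1}w^\theta\,(1+w\tau^{-x_{M+1}})^{N-\theta}\prod_{l=1}^M(1+w\tau^{-x_l}).
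\]
For $s\in\Cp$ write $|w|=\tau^x$, where $x\ge0$. If $\operatorname{Re}z\ge0$, then $|1+z|$ lies between $\max(1,|z|)$ and twice that number. Hence, uniformly on $\Cp$,
\[
\log_\tau|h/w^m|=f_m(x)+O(1/\log\tau),
\]
where
\[
f_m(x)=-1+(\theta-m)x+\sum_{l=1}^M(x-x_l)_++(N-\theta)(x-x_{M+1})_+ .
\]
The function $f_m$ is convex, $f_m(0)=-1$, and $f_m(x)=\theta(x-y_m)$ on $[x_m,x_{m+1}]$. Therefore $f_m\le-\theta/2$ on $[0,y_m-\frac12]$, and $f_m\ge\theta/2$ on $[y_m+\frac12,\infty)$.

In the remaining band $|x-y_m|\le\frac12$, each factor with $l\le m$ equals $w\tau^{-x_l}(1+O(\tau^{-1/2}))$, and each factor with $l>m$ equals $1+O(\tau^{-1/2})$. So $h/w^m$ is a positive multiple of $w^\theta(1+O(\tau^{-1/2}))$. Its argument is at most $\theta\pi/2+O(\tau^{-1/2})$ in modulus. Also, $|s|\le\rho$ implies $x\le\frac12\le y_m-\frac12$ once $\tau$ is large. Thus, for large $\tau$, the functions $h/w^m$ satisfy the two required conditions with $\epsilon/2$ in place of $\epsilon$.

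Fix such a $\tau$. The function $h/w^{M+N}$ is analytic in the open right half plane and real on the positive real axis. It is continuous and nonzero on $\Cp\cup\{\infty\}$. By Fej\'er's theorem it is a uniform limit there of real polynomials $\phi$ in $(1-s)/(1+s)$. Take $g=w^{M+N}\phi$, with $g/h$ uniformly close enough to $1$.\done

We can now state the main result.

\head{Theorem 1} Let $0\le p,q\le n$. Every minimum phase $n\times n$ interval plant with $\nu({\cal B})\le p$ and $\nu({\cal D})\le q$ has a robustly stabilizing controller if and only if (\ref{cond}) holds.

\pf (Sufficiency) By Lemma 2, write
\[
BU=X\tilde B,\qquad DV=Y\tilde D,\qquad X=\diag(w^{k_i}),\qquad Y=\diag(w^{l_i}),
\]
where $U,V$ are fixed units. Apply Lemma 4 to the families $\{\tilde B(\infty)\}$ and $\{\tilde D(\infty)\}$. The resulting matrices (\ref{mix}) form a compact set of nonsingular matrices. Hence there are $\delta\in(0,1)$ and $\rho>0$ such that
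\begin{equation}\label{high}
\det\big[(I-T)\tilde B(s)Z_1+T\tilde D(s)Z_2\big]\ne0
\end{equation}
for all members, all $|s|\ge\rho$, and all complex diagonal $T$ whose diagonal entries are within $\delta$ of $[0,1]$.

Put $r=\max_i(l_i-k_i)$, $m_i=r-(l_i-k_i)$ and $M=\max_im_i$. Choose $N\ge1$ so that $M+N$ exceeds the degree of every entry of $w^rUZ_1Z_2^{-1}V^{-1}$. For $\epsilon<\delta/2$, take $g$ from Lemma 5 and set
\begin{equation}\label{ctrl}
A=UZ_1,\qquad C=gw^{-r}VZ_2,\qquad K=AC^{-1}=g^{-1}w^rUZ_1Z_2^{-1}V^{-1}.
\end{equation}
The matrices $A,C$ have no poles in $\Cp$. The controller is strictly proper, so $I+P(\infty)K(\infty)=I$. With $\Gamma=\diag(g_{m_i})$ we have
\begin{equation}\label{loop}
BA+DC=X\big(\tilde BZ_1+\Gamma\tilde DZ_2\big).
\end{equation}

Let $s\in\Cp$ and $|s|\le\rho$. By the minimum phase assumption, the matrices $\tilde B(s)Z_1$ form a compact set of nonsingular matrices. The matrices $\tilde D(s)Z_2$ are bounded. Neither set depends on $\epsilon$, and $\|\Gamma(s)\|<\epsilon$. So (\ref{loop}) is nonsingular on this half disc, for all members, once $\epsilon$ is small.

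Let $s\in\Cp$ and $|s|\ge\rho$. By (\ref{near}), the matrix $T=\Gamma(I+\Gamma)^{-1}$ is defined, and its diagonal entries are within $\delta$ of $[0,1]$. The matrix (\ref{loop}) equals
\[
X(I+\Gamma)\big[(I-T)\tilde BZ_1+T\tilde DZ_2\big],
\]
which is nonsingular by (\ref{high}). Hence $K$ is robustly stabilizing.

(Necessity) If (\ref{cond}) fails, then $n\ge4$, and one of $p,q$ is at least $4$ while the other is at least $2$. Theorem 4 in Section 5 gives a counterexample in each of the two cases.\done

\head{Remark 1} Theorem 1 covers every minimum phase interval plant with $n\le3$. It also covers every size $n$ when the denominator is monic, that is, $D(s)=s^dI+\cdots$. Then $\nu({\cal D})=0$, and all other coefficients of $B$ and $D$ may be uncertain.

\head{Remark 2} The structure at infinity may vary within the family. For example, let
\[
B=\begin{pmatrix}1&as\\0&1\end{pmatrix},\quad a\in[-1,1],\qquad D=(s-1)^2I .
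\]
The zeros at infinity have orders $(2,2)$ for $a=0$ and $(1,3)$ otherwise. Theorem 1 still applies.

\head{Remark 3} The sufficiency proof uses only that the rows of $B$ and of $D$ range independently over polytopes. By transposition, Theorem 1 also holds for right fractions $BD^{-1}$, with columns counted instead of rows.

\section{Applications}

The controller (\ref{ctrl}) can meet several further requirements at the same time.

\head{Theorem 2} Let a minimum phase interval plant satisfy (\ref{cond}) with $p=\nu({\cal B})$ and $q=\nu({\cal D})$. Given $\omega_0>0$, $\eta>0$ and an integer $d\ge1$, there is a robustly stabilizing controller $K$ such that\\
1)\ \ $K$ and $K^{-1}$ have no poles in $\Cp$, and $K(s)=O(s^{-d})$ at infinity;\\
2)\ \ $\|(I+PK)^{-1}(j\omega)\|<\eta$ for all members $P$ and all $|\omega|\le\omega_0$.

\pf In the proof of Theorem 1 take $\rho\ge\omega_0$, and increase $N$ by $d$ before choosing $\epsilon$. Since $g,U,V$ are units, 1) follows from (\ref{ctrl}). Next,
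\[
(I+PK)^{-1}=C(BA+DC)^{-1}D .
\]
On the half disc $s\in\Cp$, $|s|\le\rho$, we have $C=O(\epsilon)$. By (\ref{loop}), the other two factors remain uniformly bounded there as $\epsilon\to0$. This gives 2).\done

We next consider stable plants, whose zeros may lie anywhere except at the origin. Call a strictly proper $K=AC^{-1}$ with $C(0)=0$ an \emph{integral controller}. If it stabilizes $P$, then $(I+PK)^{-1}$ vanishes at $s=0$, so constant references are tracked without steady-state error.

\head{Theorem 3} Let $0\le p,q\le n$. Consider the $n\times n$ interval plants in which every $\det D$ is stable, every $B(0)$ is nonsingular, and $B(0)$ and $D(0)$ have at most $p$ and $q$ uncertain rows, respectively. Every such interval plant has a robustly stabilizing integral controller if and only if (\ref{cond}) holds.

\pf (Sufficiency) Apply Lemma 4 to the regular row families $\{B(0)\}$ and $\{D(0)\}$. By compactness there are $\delta\in(0,1)$ and $\rho>0$ such that
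\begin{equation}\label{low}
\det\big[(1-t)B(s)Z_1+t\,wD(s)Z_2\big]\ne0
\end{equation}
for all members, all $|s|\le1/\rho$, and all complex $t$ within $\delta$ of $[0,1]$.

Take $g$ from Lemma 5 with $M=0$, $N=1$ and $\epsilon<\delta/2$, and put $c(s)=1/g(1/s)$. Then $c$ has no pole in $\Cp$, $c(0)=0$, and $c(\infty)$ is finite and nonzero. Moreover $c(\Cp)\subset E_\epsilon$, and $|c(s)|>1/\epsilon$ for $s\in\Cp$ with $|s|\ge1/\rho$. Set $A=Z_1$ and $C=cwZ_2$. This is an integral controller.

For $s\in\Cp$ with $|s|\le1/\rho$, the matrix $BA+DC$ is nonsingular by (\ref{near}) and (\ref{low}), with $t=c/(1+c)$. For the other $s\in\Cp$ write
\[
BA+DC=cwD\big(Z_2+(cw)^{-1}PZ_1\big).
\]
The plants are proper and stable, and $\deg\det D$ is constant. By compactness they are uniformly bounded on $\Cp\cup\{\infty\}$. Since $|cw|>1/\epsilon$, this matrix is nonsingular for small $\epsilon$.

(Necessity) This follows from Theorem 4 below.\done

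\section{Example}

Consider the constant interval matrices
\[
{\cal G}=\begin{pmatrix}
[1,20]&[1,20]&0&0\\
0&0&[1,20]&[1,20]\\
{[1,20]}&[-20,-1]&[1,20]&[-20,-1]\\
{[1,20]}&[-20,-1]&[-20,-1]&[1,20]
\end{pmatrix},
\]
\[
{\cal H}=\begin{pmatrix}
[1,20]&[1,20]&[0,19]&[0,19]\\
{[-20,-1]}&[1,20]&[0,19]&[0,19]\\
0&0&1&0\\
0&0&0&1
\end{pmatrix}.
\]
Their members with entries of least modulus are
\[
G_0=\begin{pmatrix}1&1&0&0\\0&0&1&1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},\qquad
H_0=\begin{pmatrix}1&1&0&0\\-1&1&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix}.
\]
The rows of $G_0$ are orthogonal, its spectral norm is $2$, and $\det G_0=8$. The expansion of this determinant has exactly eight nonzero terms, so each equals $+1$. Thus $G_0$ is sign-nonsingular in the sense of Ref.\ \cite{bs}, and $\det G>0$ on ${\cal G}$. Also $\det H=h_{11}h_{22}-h_{12}h_{21}>0$ on ${\cal H}$. Both families are therefore regular, with four and two uncertain rows.

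For $n\ge4$, let ${\cal G}_n$ and ${\cal H}_n$ consist of the matrices $\diag(G,I_{n-4})$ and $\diag(H,I_{n-4})$.

\head{Lemma 6} There is no continuous path $(A_t,C_t)$, $0\le t\le1$, of pairs of real $n\times n$ matrices such that $C_0=0$, $A_1=0$, and $GA_t+HC_t$ is nonsingular for all $t$, all $G\in{\cal G}_n$ and all $H\in{\cal H}_n$.

\pf Suppose that such a path exists. We first reduce to $n=4$. The last $n-4$ rows of $GA_t+HC_t$ do not depend on $G,H$, and they are linearly independent. Let the columns of $N_t$ be a basis of their kernel, chosen continuously in $t$. The first four rows of $A_tN_t$ and of $C_tN_t$ then form a path of the same kind for $n=4$.

Let $n=4$. The matrix $A_0$ is nonsingular. Let $t_1>0$ be the first time at which $A_t$ is singular. For $t<t_1$ put $L_t=C_tA_t^{-1}$. Then $L_0=0$, and by continuity
\begin{equation}\label{pos}
\det(G+HL_t)>0\qquad(t<t_1,\ G\in{\cal G},\ H\in{\cal H}).
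\end{equation}
The matrices $L_t$ are unbounded. Otherwise they would have a limit point $L_*$ as $t\to t_1$, and $GA_{t_1}+HC_{t_1}=(G+HL_*)A_{t_1}$ would be singular. Hence for some $t<t_1$ the largest modulus of an entry of $L=L_t$ is exactly $1$, say $|L_{lk}|=1$.

Put $i=2$ if $k\in\{1,2\}$, and $i=1$ if $k\in\{3,4\}$. Delete row $i$ and column $k$ of $G_0$. By inspection, the determinant of the remaining matrix has exactly two nonzero terms, and their signs are opposite. Choose one of these terms. Let $G'$ agree with $G_0$ in the three positions of that term and be zero elsewhere. Let $H'$ have a single nonzero entry, in position $(i,l)$, equal to $-1$ if $(i,l)=(2,1)$ and to $1$ otherwise. Then
\[
G=G_0+19G'\in{\cal G},\qquad H=H_0+19H'\in{\cal H},
\]
and
\[
G+HL=19F+(G_0+H_0L),\qquad F=G'+H'L .
\]
Row $i$ of $F$ is, up to sign, row $l$ of $L$. The other rows are $\pm e_j$, one for each $j\ne k$. Up to permutations and sign changes of rows and columns,
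\[
F=\begin{pmatrix}1&v\\0&I_3\end{pmatrix},\qquad |v_j|\le1 .
\]
The two choices of $G'$ give opposite values of $\det F$. Take the choice with $\det F=-1$.

Bounding spectral norms by Frobenius norms, we get $\|F^{-1}\|\le\sqrt7$ and $\|H_0L\|\le\sqrt{24}$. Therefore
\[
\|F^{-1}(G_0+H_0L)\|\le\sqrt7\,(2+\sqrt{24})<7\sqrt7<19 .
\]
So $\det(G+HL)$ has the sign of $\det F$, which contradicts (\ref{pos}).\done

We now restrict the closed loop to the positive real axis, as in the parity interlacing argument of Ref.\ \cite{ybl}.

\head{Theorem 4} Let $n\ge4$, and let $G\in{\cal G}_n$ and $H\in{\cal H}_n$ vary independently.\\
1)\ \ Neither of the minimum phase interval plants $(sH)^{-1}G$ and $(sG)^{-1}H$ has a robustly stabilizing controller.\\
2)\ \ Neither of the static interval plants $H^{-1}G$ and $G^{-1}H$ has a robustly stabilizing integral controller.

\pf Suppose that $K=AC^{-1}$ is such a controller for $(sH)^{-1}G$ or for $H^{-1}G$. Put $\bar C=sC$ in the first case and $\bar C=C$ in the second. In both cases $\bar C(0)=0$, the matrix $A\bar C^{-1}$ is strictly proper, and $GA(s)+H\bar C(s)$ is nonsingular for all real $s\ge0$.

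Choose $s_0>0$ larger than all real zeros of $\det\bar C$. Follow the pair $(A(s),\bar C(s))$ for $0\le s\le s_0$, and continue with
\[
\big(A(s)\bar C^{-1}(s)\bar C(s_0),\ \bar C(s_0)\big),\qquad s_0\le s\le\infty .
\]
For finite $s$ this differs from $(A(s),\bar C(s))$ by a nonsingular right factor. At $s=\infty$ it is $(0,\bar C(s_0))$, and $H\bar C(s_0)$ is nonsingular. We have obtained a path excluded by Lemma 6.

For the plants with $G$ and $H$ interchanged, reverse the resulting path and interchange its two components.\done

\head{Remark 4} The proof uses only $32$ vertex plants, two for each position $(l,k)$. These already have no common controller. The example does not depend on some intervals being points. A small widening of all intervals of ${\cal G}_n$ and ${\cal H}_n$ preserves regularity and retains these plants.

\head{Remark 5} The obstruction comes from the pair of families. If $G,G'$ vary independently over ${\cal G}$, then $(sG')^{-1}G$ has a robustly stabilizing controller. Indeed, the conclusion of Lemma 4 holds with $Z_1=Z_2=I$, so the proof of Theorem 1 applies. The same is true for two copies of ${\cal H}$.

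\section{Conclusions}

For square proper interval plants without degree dropping, we have determined how many uncertain rows the implication from minimum phase to robust stabilizability tolerates. Either one factor has at most one uncertain row, or each factor has at most three. For row reduced factors only the leading coefficients count. Outside this range the implication fails, although particular families may still be stabilizable. The construction makes no attempt to keep the controller order low, and the least possible order remains to be determined.

\begin{thebibliography}{99}
{\small
\bibitem{khar} V. L. Kharitonov. Asymptotic stability of an equilibrium position of a family of systems of linear differential equations, Differential'nye Uravneniya, vol.14, 2086-2088, 1978.

\bibitem{chap} H. Chapellat and S. P. Bhattacharyya. A generalization of Kharitonov's theorem: robust stability of interval plants, IEEE Trans. on Automatic Control, vol.34, 306-311, 1989.

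\bibitem{koka} H. Kokame and T. Mori. A Kharitonov-like theorem for interval polynomial matrices, Systems and Control Letters, vol.16, 107-116, 1991.

\bibitem{kama} F. Kamal and M. Dahleh. Robust stability of multivariable interval control systems, Int. J. Control, vol.64, 807-828, 1996.

\bibitem{wwy} Z. Wang, L. Wang and W. Yu. Improved results on robust stability of multivariable interval control systems, arXiv:math/0211010, 2002.

\bibitem{kwak} H. Kwakernaak. A condition for robust stabilizability, Systems and Control Letters, vol.2, 1-5, 1982.

\bibitem{bw} B. R. Barmish and K. Wei. Simultaneous stabilizability of single input-single output systems, in {\it Modelling, Identification and Robust Control}, North-Holland, 1986.

\bibitem{horo} I. Horowitz. Quantitative synthesis of uncertain multiple input-output feedback system, Int. J. Control, vol.30, 81-106, 1979.

\bibitem{wb} K. Wei and B. R. Barmish. An iterative design procedure for simultaneous stabilization of MIMO systems, Automatica, vol.24, 643-652, 1988.

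\bibitem{gk} A. N. G\"unde\c{s} and M. G. Kabuli. Simultaneously stabilizing controller design for a class of MIMO systems, Automatica, vol.37, 1989-1996, 2001.

\bibitem{cui} Y. Cui and A. Lindquist. A general solution to the simultaneous stabilization problem by analytic interpolation, arXiv:2405.13440, 2024.

\bibitem{kail} T. Kailath. {\it Linear Systems}, Prentice-Hall, 1980.

\bibitem{muro} K. Murota. {\it Matrices and Matroids for Systems Analysis}, Springer, 2000.

\bibitem{mn} W. D. Morris and M. Namiki. Good hidden $P$-matrix sandwiches, Linear Algebra and its Applications, vol.426, 325-341, 2007.

\bibitem{rohn} J. Rohn. Systems of linear interval equations, Linear Algebra and its Applications, vol.126, 39-78, 1989.

\bibitem{bode} H. W. Bode. {\it Network Analysis and Feedback Amplifier Design}, Van Nostrand, 1945.

\bibitem{bs} R. A. Brualdi and B. L. Shader. {\it Matrices of Sign-Solvable Linear Systems}, Cambridge University Press, 1995.

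\bibitem{ybl} D. C. Youla, J. J. Bongiorno and C. N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants, Automatica, vol.10, 159-173, 1974.
}
\end{thebibliography}
\end{document}
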